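# ON THE REGION OF CONVERGENCE GAINED BY MODIFYING SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gay proposed to solve $f(x)=0$ by integrating $x'=-\hat J^+(x)f(x)$, where $\hat J$ is the Jacobian matrix with its singular values modified according to a tolerance $\epsilon$. He suggested that this may enlarge the region of convergence. We determine by how much.

Consider all $f$ that have a given zero, a given nonsingular Jacobian there with singular values $\alpha_1\ge\dots\ge\alpha_n$, and a given Lipschitz constant $\gamma$ for the Jacobian. We find, up to dilation by absolute constants, the set of starting points from which Gay's differential equation leads to that zero for every such $f$. The result covers every dimension, every tolerance, and each of his three modifications. For Newton's method the corresponding set lies in a ball of radius $\alpha_n/\gamma$. As $\epsilon$ increases, the set grows from such a ball to an ellipsoid with semiaxes of order $\sqrt{\alpha_j\alpha_n}/\gamma$, and in between it need not be convex. In continuous time, no nonnegative reweighting of the singular components of the Newton step improves on this ellipsoid by more than a constant factor.

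## Contents

1. Introduction
2. Notation and Background
3. Determining the Region of Convergence
4. Practical Implications

References

## 1. Introduction

Local convergence theorems for a system $f(x)=0$ usually provide a ball of good starting points. Suppose that the Jacobian matrix $J(x)$ has Lipschitz constant $\gamma$ and that its singular values at the zero $x^*$ are $\alpha_1\ge\dots\ge\alpha_n>0$. The radius is then proportional to $\alpha_n/\gamma$, so one small singular value shrinks the ball in every direction. For Newton's method this is unavoidable, because $J$ may be singular at any point whose distance from $x^*$ is at least $\alpha_n/\gamma$.

Gay [1976] replaced $J^{-1}$ by a continuous substitute $\hat J^+$, obtained by modifying the singular values according to a tolerance $\epsilon$. He expected a larger region of convergence, and he left the influence of $\epsilon$ to numerical experiment. We ask what region is actually guaranteed. Given only $J(x^*)$ and $\gamma$, from which starting points must the solution of $x'=-\hat J^+(x)f(x)$ tend to $x^*$?

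We answer this up to absolute constants. Along the $j$th right singular vector of $J(x^*)$, the region extends to a distance of order

$$\frac1\gamma\min\Big\{(\alpha_j\alpha_n)^{1/2},\ \big[\alpha_n(\epsilon^2+\alpha_n^2)\big]^{1/3}\Big\}.$$

Off these axes a third constraint appears, and formula (7) below gives the complete description. Thus the gain over Newton's method can be arbitrarily large, but a large gain requires a tolerance well above $\alpha_n$.

Section 2 fixes notation and records a perturbation lemma. Section 3 contains the two main results: Theorem (12), which shows that points inside the region succeed, and Theorem (22), which shows that points outside it can fail. Section 4 discusses the choice of $\epsilon$.

The sharp radius $2\alpha_n/(3\gamma)$ for Newton's method is due to Rheinboldt [1978] and Traub & Woźniakowski [1979]. Two of Gay's modifications are instances of the method of Levenberg [1944] and Marquardt [1963], whose local theory is likewise stated on small balls (see [Yamashita & Fukushima, 2001]). Radii independent of $\alpha_n$ are known for that method and for gradient descent under additional restrictions on the nonlinearity, such as the tangential cone condition (see [Hanke, Neubauer & Scherzer, 1995], [Hanke, 1997] and [Kindermann, 2017]). We impose no such restriction.

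The closest earlier work known to us concerns the iteratively regularized Gauss–Newton method of Bakushinskii [1992] and its extensions by Jin & Tautenhahn [2009]. Under a Lipschitz condition alone, these methods converge from an ellipsoid with semiaxes proportional to $\alpha_j/\gamma$. They include a term that pulls each iterate back toward the starting point, and Jin and Tautenhahn note that their technique does not apply without it. Our results show what is attainable without that term: the geometric mean of their ellipsoid and Newton's ball.

## 2. Notation and Background

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\bar B(x,r)$ for a closed ball. We place the zero at $x^*=0$. For $A\in\mathbb R^{n\times n}$ and $\gamma>0$, let $\mathcal F(A,\gamma)$ consist of the $C^1$ mappings $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$, $J(0)=A$ and

$$\|J(x)-J(y)\|\le\gamma\|x-y\|\quad\text{for all }x,y. \tag{1}$$

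The singular values of $A$ are $\alpha_1\ge\dots\ge\alpha_n$, and $|A|=(A^TA)^{1/2}$. Unless we say otherwise, $A$ is nonsingular.

The *guaranteed region* of a method is the set of $x_0$ from which it converges to $0$ for every $f\in\mathcal F(A,\gamma)$. If the method requires $J(x_0)^{-1}$, this region contains no point with $\|x_0\|\ge\alpha_n/\gamma$. Indeed, let $u,v$ be unit singular vectors with $Av=\alpha_nu$. A multiple of a reflection gives a symmetric $H$ with $Hx_0=\alpha_nv$ and $\|H\|\le\gamma$. Then $f(x)=Ax-\frac12(x^THx)u$ belongs to $\mathcal F(A,\gamma)$, and $J(x_0)v=0$.

A *modification* assigns to each matrix $J$ a matrix $\hat J^+=V\operatorname{diag}(\hat\sigma_j^+)U^T$, where $J=U\operatorname{diag}(\sigma_j)V^T$ is a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n$. Gay's three choices are

$$\hat\sigma_j^+=\sigma_j/\max\{\sigma_j^2,\epsilon^2\}, \tag{2a}$$

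$$\hat\sigma_j^+=\sigma_j/(\sigma_j^2+\epsilon^2/4), \tag{2b}$$

$$\hat\sigma_j^+=\sigma_j/(\sigma_j^2+\max\{0,\epsilon^2-\sigma_n^2\}). \tag{2c}$$

We call a modification *admissible with tolerance* $\epsilon>0$ if $\hat J^+$ is a locally Lipschitz function of $J$ and

$$\frac{\sigma_j}{\sigma_j^2+\epsilon^2}\le\hat\sigma_j^+\le\frac{\sigma_j}{\max\{\sigma_j^2,\epsilon^2/4\}}. \tag{3}$$

The choices (2) satisfy (3), and they are Lipschitz by Theorem (13) of [Gay, 1976]. We study the differential equation

$$x'(t)=-\hat J^+(x)f(x),\qquad x(0)=x_0, \tag{4}$$

and the iteration

$$x_{k+1}=x_k-\lambda\hat J^+(x_k)f(x_k),\qquad 0<\lambda\le1. \tag{5}$$

Put $w_j=\hat\sigma_j^+/\sigma_j$, with $w_j=\epsilon^{-2}$ if $\sigma_j=0$, and let $W=U\operatorname{diag}(w_j)U^T$. Then $\hat J^+=J^TW$. By (3), the symmetric matrices $P=\hat J^+J$ and $\tilde P=J\hat J^+$ have eigenvalues in $[0,1]$, and the symmetric matrix $M=W(JJ^T+\epsilon^2I)$ has eigenvalues in $[1,5]$. Moreover,

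$$\|W\|\le4/\epsilon^2,\qquad \|\hat J^+\|\le2/\epsilon,\qquad \|\hat J^+u\|\le4\|J^Tu\|/\epsilon^2\ \text{ for all }u. \tag{6}$$

Along (4), $\|f\|$ does not increase, so the speed is bounded. Hence (4) has a unique solution for all $t\ge0$.

The guaranteed region will be described by the function

$$\Delta_\epsilon(x)=x^T|A|^{-1}x+\|x\|\,\big\|A(A^TA+\epsilon^2I)^{-1}x\big\|+\frac{\gamma\|x\|^3}{\epsilon^2+\alpha_n^2}. \tag{7}$$

In proofs we may take $\gamma=\alpha_n=1$. To arrange this, replace $f(x)$ by $\gamma\alpha_n^{-2}f(\alpha_nx/\gamma)$ and $\epsilon$ by $\epsilon/\alpha_n$, which multiplies $\Delta_\epsilon$ at corresponding points by $\gamma^2/\alpha_n$. Both this scaling and orthogonal changes of coordinates preserve admissibility.

For $s>0$ and a square matrix $B$, define

$$R_s(B)=s^2(B^TB+s^2I)^{-1},\qquad T_s(B)=B(B^TB+s^2I)^{-1}.$$

Note that $\|T_s(B)\|\le1/(2s)$. The norm

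$$N_s(x)=\big(x^TR_s(A)x\big)^{1/2}\le\|x\|$$

measures, roughly, the part of $x$ that belongs to singular values of $A$ below $s$. Estimates like the following are standard in regularization theory (compare Assumption 4 of [Jin & Tautenhahn, 2009]).

**(8) Lemma** Let $\|J-A\|\le r$, where $A$ may be singular. Then for all $s>0$ and all vectors $y,z$,

$$\|T_s(J)-T_s(A)\|\le r/s^2,\qquad \|R_s(J)-R_s(A)\|\le r/s, \tag{9a}$$

$$\big|y^T[R_s(A)-R_s(J)]J^Tz\big|\le\tfrac32\,r\,N_s(y)\,\|z\|. \tag{9b}$$

*Proof:* Let $H=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. The matrix $(H-\mathrm isI)^{-1}$ has norm at most $1/s$, and its right-hand blocks are $T_s(B)$ and $\mathrm iR_s(B)/s$. The resolvent identity now gives (9a).

With $E=J-A$ we have

$$[R_s(A)-R_s(J)]J^T=R_s(A)\,(E^TJ+A^TE)\,T_s(J)^T.$$

Since $\|R_s(A)y\|\le N_s(y)$, $\|AR_s(A)y\|\le sN_s(y)$ and $\|JT_s(J)^T\|\le1$, (9b) follows. ■

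## 3. Determining the Region of Convergence

Outside Newton's ball, $J(x)-A$ can be much larger than the small singular values of $A$. While the well-determined components of $x$ are being removed, the poorly determined ones may therefore drift. We control this drift with the norms $N_s$, beginning with a single step.

**(10) Lemma** Let $f\in\mathcal F(A,1)$, where $A$ may be singular, and fix an admissible modification with tolerance $\epsilon$. For a point $x$ and $0<\lambda\le1$, put

$$r=\|x\|,\quad J=J(x),\quad z=WJx,\quad h=\lambda/\epsilon^2,\quad T=T_\epsilon(A),\quad \bar x=x-\lambda\hat J^+f(x).$$

Then

$$\|\bar x\|^2\le r^2-\lambda x^TPx+\lambda\|W\|r^4/4, \tag{11a}$$

$$x^TPx\ge\epsilon^2\|z\|^2/4, \tag{11b}$$

$$x^TPx\ge(s/\epsilon)^2\,[\,r^2-N_s(x)^2-r^3/s\,]\qquad(0<s\le\epsilon), \tag{11c}$$

$$N_s(\bar x)\le N_s(x)+\tfrac32\lambda r\|z\|+2h(s+r)r^2\qquad(s>0), \tag{11d}$$

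$$\|z-MTx\|\le5r^2/\epsilon^2,\qquad \|T\hat J^+f(x)-\tilde PTx\|\le3r^2/\epsilon^2. \tag{11e}$$

*Proof:* By (1), $\|J-A\|\le r$ and $f(x)=Jx+q$ with $\|q\|\le r^2/2$.

Let $a_j$ and $b_j$ be the components of $V^Tx$ and $U^Tq$. Since $\lambda w_j\sigma_j^2\le1$,

$$[a_j-\lambda w_j\sigma_j(\sigma_ja_j+b_j)]^2\le a_j^2+\lambda w_j(b_j^2-\sigma_j^2a_j^2).$$

Summing over $j$ gives (11a). Inequality (11b) follows from $x^TPx=z^TW^{-1}z$ and (6).

For $s\le\epsilon$ we have $\sigma^2/(\sigma^2+\epsilon^2)\ge(s/\epsilon)^2\sigma^2/(\sigma^2+s^2)$. Thus $x^TPx\ge(s/\epsilon)^2[r^2-x^TR_s(J)x]$, and (9a) gives (11c).

Next let $y=x-\lambda Px$, and note that $Px=J^Tz$. Then

$$N_s(y)^2-N_s(x)^2=-\lambda(x+y)^TR_s(A)J^Tz.$$

On the other hand, $(x+y)^TR_s(J)J^Tz=x^T(2I-\lambda P)R_s(J)Px\ge0$, because the three matrices commute and are positive semidefinite. Hence (9b) gives

$$N_s(y)^2-N_s(x)^2\le\tfrac32\lambda r\|z\|\,[N_s(x)+N_s(y)],$$

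so $N_s(y)\le N_s(x)+\frac32\lambda r\|z\|$. Now $\bar x=y-\lambda J^TWq$, where $\lambda\|Wq\|\le2hr^2$, and $N_s(J^Tu)\le(s+r)\|u\|$ for every $u$. This proves (11d).

Finally, $z=MT_\epsilon(J)x$, so the first part of (11e) follows from (9a). Since $T_\epsilon(J)P=\tilde PT_\epsilon(J)$, (9a) also gives $\|TP-\tilde PT\|\le2r/\epsilon^2$. Together with $\|T\hat J^+q\|\le r^2/(2\epsilon^2)$, this gives the second part. ■

We can now prove the first main result. Its second part allows the tolerance to decrease.

**(12) Theorem** There is an absolute constant $c>0$ such that the following hold for every nonsingular $A$ and every $f\in\mathcal F(A,\gamma)$.

(a) Fix an admissible modification with tolerance $\epsilon$, and suppose $\Delta_\epsilon(x_0)\le c\,\alpha_n/\gamma^2$. Then the solution of (4) and the iterates (5) satisfy

$$\|x(t)\|\le e^{-\vartheta t}\|x_0\|,\qquad \|x_k\|\le e^{-\vartheta\lambda k}\|x_0\|,\qquad\text{where }\ \vartheta=\frac{\alpha_n^2}{8(\alpha_n^2+\epsilon^2)}. \tag{13}$$

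(b) Suppose $x_0^T|A|^{-1}x_0\le c\,\alpha_n/\gamma^2$ and $\epsilon_0\ge\alpha_1$. Apply (5) with $\lambda=1$, using at step $k$ an admissible modification with tolerance $\epsilon_k=2^{-\lfloor k/5\rfloor}\epsilon_0$. Then $x_k\to0$, and $\|x_k\|\le\alpha_n/(4\gamma)$ for all $k\ge5[1+\log_2(\epsilon_0/\alpha_n)]$.

*Proof:* Take $\gamma=\alpha_n=1$, $\delta=10^{-4}$ and $c=\delta^3$. We treat the two iterations together, setting $\epsilon_k=\epsilon$ in case (a). Write $r_k,z_k,h_k,P_k$ for the quantities of Lemma (10) at step $k$.

Suppose first that $r_k\le1/4$. The least singular value $\sigma$ of $J(x_k)$ is then at least $3/4$. Also $x_k^TP_kx_k\ge\sigma^2r_k^2/(\sigma^2+\epsilon_k^2)$ and $\|W\|\le5/(\sigma^2+\epsilon_k^2)$. Since $5r_k^2/4\le\sigma^2/2$, (11a) yields

$$r_{k+1}^2\le\Big(1-\frac{\lambda}{4(1+\epsilon_k^2)}\Big)r_k^2. \tag{14}$$

If $\epsilon<1$ in case (a), then $r_0^3\le2\delta^3$, and (14) holds from the start. We may therefore assume $\epsilon_0\ge1$.

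Let $s_i=2^{-i}\epsilon_0$ for $0\le i\le m$, where $1\le s_m<2$, and put

$$\rho_i=2\,[N_{s_i}(x_0)+\delta s_i^{1/3}].$$

Then $\rho_i\le\rho_{i-1}\le2\rho_i$. Summing geometric series shows that $\sum_is_i/(\alpha^2+s_i^2)\le4/\alpha$ for every $\alpha>0$ and that $\sum_is_i^{-1/3}\le5$. Consequently

$$\sum_{i=0}^m\rho_i^2/s_i\le8\,(4x_0^T|A|^{-1}x_0+5\delta^2)\le72\delta^2. \tag{15}$$

In particular, $\rho_m\le12\delta<1/4$.

Let $k_{-1}=0$, and let $k_i$ be the first $k\ge k_{i-1}$ with $r_k\le\rho_i$, or $\infty$ if there is none. *Stage $i$* consists of the steps $k_{i-1}\le k<k_i$. In case (b), stage 0 is empty, because $N_{\epsilon_0}(x_0)\ge r_0/\sqrt2$. We claim that every step $k$ of stage $i$ satisfies

$$r_k\le s_i/4,\qquad \epsilon_k\ge s_i,\qquad N_{s_i}(x_k)\le\rho_i/2. \tag{16}$$

First note what (16) implies. Since $r_k>\rho_i$, (11c) gives $\lambda x_k^TP_kx_k\ge h_ks_i^2r_k^2/2$. The last term of (11a) is at most $h_kr_k^4\le h_ks_i^2r_k^2/16$. Using (11b) as well, we obtain

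$$r_k^2-r_{k+1}^2\ \ge\ \tfrac12\lambda x_k^TP_kx_k\ \ge\ \max\big\{h_ks_i^2r_k^2/4,\ \lambda\epsilon_k^2\|z_k\|^2/8\big\}. \tag{17}$$

We prove (16) by induction. Let $k$ lie in stage $i$, and assume (16), hence (17), for all earlier steps.

If $i=0$, then $r_k\le r_0\le2\delta s_0$. If $i\ge1$, then $r_k\le\rho_{i-1}\le12\delta s_i$ by (15). This gives the first inequality in (16).

The second inequality can fail only in case (b), with $k\ge5(i+1)$. By the induction hypothesis, every step of an earlier stage has index less than $5i$. Thus steps $5i,\dots,5i+4$ would lie in stage $i$ and use the tolerance $s_i$. Then (17) would give $r_k^2\le(3/4)^5\rho_{i-1}^2<\rho_i^2$, a contradiction.

For the third inequality, put $s=s_i$. By (11d), it suffices to show that

$$\sum_{l<k}d_l\le\delta s^{1/3},\qquad\text{where } d_l=\tfrac32\lambda r_l\|z_l\|+2h_l(s+r_l)r_l^2.$$

Consider the steps $l<k$ of a stage $j$ with $1\le j\le i$. Summing (17) over them gives

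$$\sum h_lr_l^2\le4\rho_{j-1}^2/s_j^2,\qquad \sum\lambda\epsilon_l^2\|z_l\|^2\le8\rho_{j-1}^2.$$

By the Cauchy–Schwarz inequality, $\sum\lambda r_l\|z_l\|\le6\rho_{j-1}^2/s_j$. Since $s+r_l\le2s_j$, this stage contributes at most $25\rho_{j-1}^2/s_j=50\rho_{j-1}^2/s_{j-1}$ to $\sum d_l$. By (15), all these stages together contribute at most $3600\delta^2$.

Stage 0 occurs only in case (a). There (17) gives $r_{l+1}\le(1-\lambda/8)r_l$, and the sums over this stage satisfy

$$\sum\lambda r_l\le8r_0,\qquad \sum h_lr_l^2\le4r_0^2/\epsilon^2.$$

By (11e) and $\|I-\lambda\tilde P\|\le1$, we have $\|Tx_{l+1}\|\le\|Tx_l\|+3h_lr_l^2$. Hence throughout the stage

$$\|Tx_l\|\le\|Tx_0\|+12r_0^2/\epsilon^2,\qquad \|z_l\|\le5\|Tx_0\|+65r_0^2/\epsilon^2.$$

The hypothesis gives $r_0\|Tx_0\|\le\delta^3$ and $r_0^3\le2\delta^3\epsilon^2$. Since $s\le\epsilon$, the contribution of stage 0 is at most

$$60r_0\|Tx_0\|+788r_0^3/\epsilon^2+8sr_0^2/\epsilon^2\le1636\delta^3+13\delta^2s^{1/3}.$$

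As $s\ge1$, the total is at most $3614\delta^2s^{1/3}<\delta s^{1/3}$. This proves (16).

In case (a), (17) and $s_i\ge1$ imply (14) at every step of every stage. Thus the stages end, after which $r_k\le1/4$ and (14) continues to hold. This proves (13) for the iterates. These are Euler approximations to (4), whose right side is locally Lipschitz. Taking $\lambda=t/k$ and letting $k\to\infty$ proves (13) for $x(t)$.

In case (b), the second inequality in (16) gives $k_m\le5(m+1)\le5(1+\log_2\epsilon_0)$. From step $k_m$ on, (14) applies. ■

The rest of this section shows that each term of (7) is necessary. For the first term we can allow far more general methods. A *modified Newton path* for $f$ is a locally absolutely continuous curve such that, for almost every $t$,

$$x'(t)=-\sum_{\sigma_j>0}\tau_j(t)\,\big(u_j^Tf(x(t))\big)\,v_j,\qquad\tau_j(t)\ge0, \tag{18}$$

where $\sum\sigma_ju_jv_j^T$ is a singular value decomposition of $J(x(t))$. The weights $\tau_j$ are otherwise arbitrary. This includes (4), variable tolerances, truncation of small singular values, and gradient flow for $\|f\|^2$.

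Take $\gamma=\alpha_n=1$. Choose coordinates $x=(y,\xi)\in\mathbb R^{n-1}\times\mathbb R$ in which $A=\operatorname{diag}(D,1)$, where $D$ is diagonal with entries at least 1. Reversing the last coordinate in both domain and range if necessary, we may assume that $x_0=(y_0,\xi_0)$ has $\xi_0\ge0$. Let $A_0=\operatorname{diag}(D,0)$, and let $e_n$ be the last coordinate vector.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The Hessian of $\xi\chi(\|x\|/\ell)$ has norm $O(1/\ell)$, uniformly in $n$. Fix an absolute constant $\ell\ge1$ for which this norm is at most $1/2$. If $g\in\mathcal F(A_0,\frac12)$, then

$$f(x)=g(x)+\xi\,\chi(\|x\|/\ell)\,e_n$$

belongs to $\mathcal F(A,1)$ and agrees with $g$ outside $\bar B(0,\ell)$. It therefore suffices to find a smooth $g\in\mathcal F(A_0,\frac12)$ whose paths from $x_0$ never reach $\bar B(0,\ell)$. We then say that $g$ *deflects* those paths.

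If $\xi_0>\ell$, then $g(x)=A_0x$ deflects every path (18), since $\xi$ stays constant. In the next three lemmas we assume $0\le\xi_0\le\ell$, write $J$ for the Jacobian of $g$, and put

$$r=\|y_0\|,\qquad Q_0=y_0^TD^{-1}y_0,\qquad L_1=128\ell^2.$$

The first lemma uses an approximate conservation law. Exact laws of this kind are familiar for gradient flows on products of parameters (see [Du, Hu & Lee, 2018]).

**(19) Lemma** If $Q_0\ge L_1$, then a single $g$ deflects all modified Newton paths from $x_0$.

*Proof:* Let $\mu=(8Q_0)^{-1/2}\le1/(32\ell)$, and define

$$B=D-\mu\xi I,\qquad g(x)=(By,0),\qquad Q=y^TB^{-1}y.$$

The Jacobian $J=\begin{pmatrix}B&-\mu y\\0&0\end{pmatrix}$ has Lipschitz constant at most $\mu$. We work in the open set $\Omega$ where $\mu\xi<1/2$ and $\mu^2Q<1/2$. There $B-D/2$ is positive definite, so the eigenvalues of $B$ and the nonzero singular values of $J$ are at least $1/2$. At $x_0$ we have $Q_0\le Q\le2Q_0$, and hence $\mu\xi+\mu^2Q\le9/32$.

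We first show that $\xi'\ge0$ in $\Omega$. Let $\sigma>0$ be a singular value of $J$, with left vector $(u,0)$ and right vector $(v,\nu)$. Then

$$Bv-\mu\nu y=\sigma u,\qquad Bu=\sigma v,\qquad -\mu y^Tu=\sigma\nu.$$

The first two equations give $(B+\sigma I)(v-u)=\mu\nu y$. Therefore

$$u^TBy=\sigma v^Ty=-\frac{\sigma\nu}{\mu}\Big[\sigma-\mu^2y^T(B+\sigma I)^{-1}y\Big].$$

The bracket is at least $\sigma-\mu^2Q>0$. Thus $\nu\,u^TBy\le0$, and every term of (18) makes a nonnegative contribution to $\xi'$.

The velocity is orthogonal to the null vector $(\mu B^{-1}y,1)$ of $J$, so $\xi'=-\mu y^TB^{-1}y'$. Differentiating $Q$, we find

$$\mu Q'=-\big(2-\mu^2\|B^{-1}y\|^2\big)\,\xi'.$$

The factor in parentheses lies in $[1,2]$, because $\|B^{-1}y\|^2\le2Q$. Hence $\xi+\mu Q$ does not increase. Since $\xi\ge0$, both $\mu\xi$ and $\mu^2Q$ remain at most $9/32$, and the path never leaves $\Omega$.

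Also $\xi+\mu Q/2$ does not decrease, so it remains at least $\mu Q_0/2=1/(16\mu)\ge2\ell$. On $\bar B(0,\ell)$ it is at most $\ell+\mu\ell^2<2\ell$. ■

For the other two lemmas, fix an admissible modification with tolerance $\epsilon$. For $0<\eta\le1/2$, put

$$\chi_\eta(y)=\chi\big(\|y-y_0\|/(\eta r)\big),\qquad \zeta(\xi)=\xi\chi(\xi/r).$$

Then $\zeta(\xi)=\xi$ for $|\xi|\le r/2$. The functions $r^2\chi_\eta$ and $r\zeta\chi_\eta$ vanish near the origin, and their Hessians are bounded in terms of $\eta$ alone. Along (4), with $g$ in place of $f$, we have $\xi'=-(Je_n)^TWg$.

**(20) Lemma** There is an absolute constant $L_2$ such that, if $r^3\ge L_2(\epsilon^2+1)$, then some $g$ deflects the solution of (4).

*Proof:* Let

$$g(x)=A_0x+\phi(x)e_n,\qquad \phi=ar^2\chi_{1/2}-b\,\zeta\chi_{1/4},\qquad b=\beta\min\{r,\epsilon\}.$$

Choose first $a>0$ and then $\beta>0$ as sufficiently small absolute constants. Then $g\in\mathcal F(A_0,\frac12)$. Below, $K$ denotes absolute constants independent of $a$ and $\beta$. Put $\omega=br^2/\epsilon^2$. For $L_2\ge1$ we have $r\ge L_2^{1/3}$ and $\omega\ge\beta L_2^{1/2}$, so we may make both as large as we wish. In particular, assume $r\ge4\ell$.

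In the slab $0\le\xi\le2\ell$ we have $\xi'=b\chi_{1/4}\,e_n^TWg$. This vanishes unless $\|y-y_0\|\le r/4$. At points of the slab that satisfy this inequality, $\chi_{1/2}=1$ and $\nabla\chi_{1/2}=0$, so

$$\|x\|\le2r,\qquad \|J^Te_n\|=\|\nabla\phi\|\le Kb,\qquad g=Jx+\kappa e_n\ \text{ with }\ |\kappa-ar^2|\le Kbr.$$

By (6), $\|\hat J^+e_n\|\le Kb/\epsilon^2$. For small $\beta$,

$$e_n^TWe_n\ge e_n^T(JJ^T+\epsilon^2I)^{-1}e_n\ge\big(\|J^Te_n\|^2+\epsilon^2\big)^{-1}\ge1/(2\epsilon^2).$$

It follows that at these points

$$e_n^TWg=\kappa\,e_n^TWe_n+(\hat J^+e_n)^Tx\ge\frac{ar^2}{4\epsilon^2},\qquad \|x'\|\le2r+K\omega.$$

Thus $\xi'\ge0$ throughout the slab, and $\xi'\ge a\omega/4$ on the part where $\|y-y_0\|\le r/8$. The path leaves that part within time $8\ell/(a\omega)$. Before doing so it moves at most $8\ell(2r/\omega+K)/a$, which is less than $r/8$ if $L_2$ is large. It therefore leaves through $\xi=2\ell$. Until then $\|y\|\ge7r/8>\ell$, and afterward $\xi\ge2\ell$. ■

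**(21) Lemma** Let $p_0=T_\epsilon(A_0)x_0$. There is an absolute constant $L_3$ such that, if $Q_0\le L_1$, $r^3\le L_2(\epsilon^2+1)$ and $r\|p_0\|\ge L_3$, then some $g$ deflects the solution of (4).

*Proof:* We use $N_\epsilon$, $T$ and Lemma (10) with $A_0$ in place of $A$. The symbol $o(\cdot)$ refers to $L_3\to\infty$, uniformly in all other data.

Since $\|p_0\|\le\|D^{-1}y_0\|\le L_1^{1/2}$, we have $r\to\infty$. We may therefore assume $\epsilon\ge1$ and $r^3\le2L_2\epsilon^2$. Also $L_3\le r\|p_0\|\le r^2/(2\epsilon)$. These facts give

$$r/\epsilon=o(1),\qquad r^2/\epsilon^2=o(\|p_0\|),\qquad N_\epsilon(x_0)^2\le\epsilon Q_0/2+\ell^2=o(r^2).$$

Let $u=p_0/\|p_0\|$ and

$$g(x)=A_0x-\beta r\,\zeta(\xi)\chi_{1/40}(y)\,u,$$

where the absolute constant $\beta>0$ is small enough that $g\in\mathcal F(A_0,\frac12)$. On $\bar B(x_0,r/10)$ we have $|\xi|\le r/2$ and, by (6), $x'=-Px+o(r)$. Hence $\|x'\|\le2r$ there, and the path remains in this ball for $0\le t\le1/20$. The ball is disjoint from $\bar B(0,\ell)$.

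During this time $p=Tx$ satisfies $p'=-\tilde Pp+o(\|p_0\|)$, by (11e). Since the eigenvalues of $\tilde P$ lie in $[0,1]$, we obtain first $\|p\|\le(1+o(1))\|p_0\|$ and then $\|p-p_0\|\le(1/20+o(1))\|p_0\|$. By (11e) and (6), $Wg=Mp+o(\|p_0\|)$. Since the eigenvalues of $M$ lie in $[1,5]$,

$$u^TWg\ge(1-5/20-o(1))\|p_0\|\ge\|p_0\|/2.$$

Thus $\xi'=\beta r\chi_{1/40}\,u^TWg\ge0$ for $t\le1/20$. For $t\le1/160$ we have $\chi_{1/40}=1$. Hence $\xi(1/20)\ge\beta L_3/320>\ell$ if $L_3$ is large.

On the same time interval, $\|x\|\ge0.9r$ and $N_\epsilon(x)\le r/10+o(r)$. By (11c) with $s=\epsilon$,

$$\frac{d}{dt}\|x\|\le-\|x\|+\frac{N_\epsilon(x)^2}{\|x\|}+o(r)\le-0.8r.$$

At $t=1/20$, therefore, $\|y\|\le0.96r+\ell<39r/40$. In the region $\|y\|<39r/40$ we have $g(x)=A_0x$, so $\xi$ is constant and $\|y\|$ does not increase. The path thus stays in that region, with $\xi>\ell$. ■

Together these lemmas give the second main result.

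**(22) Theorem** There is an absolute constant $C$ such that the following hold for every nonsingular $A$ and every $\gamma>0$.

(a) Fix an admissible modification with tolerance $\epsilon$. If $\Delta_\epsilon(x_0)\ge C\alpha_n/\gamma^2$, then there is a smooth $f\in\mathcal F(A,\gamma)$ for which the solution of (4) never enters $\bar B(0,\alpha_n/\gamma)$.

(b) If $x_0^T|A|^{-1}x_0\ge C\alpha_n/\gamma^2$, then there is a smooth $f\in\mathcal F(A,\gamma)$ for which no modified Newton path from $x_0$ enters $\bar B(0,\alpha_n/\gamma)$.

*Proof:* Normalize as above. We have already treated the case $\xi_0>\ell$. Otherwise $x_0^T|A|^{-1}x_0\le Q_0+\ell^2$, and Lemma (19) proves (b).

For (a), suppose that none of Lemmas (19)–(21) applies. Then $Q_0<L_1$, $r^3<L_2(\epsilon^2+1)$ and $r\|p_0\|<L_3$. Since $\|x_0\|\le r+\ell$, the first and third terms of (7) are bounded by absolute constants. The second is at most

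$$(r+\ell)\Big(\|p_0\|+\frac{\ell}{1+\epsilon^2}\Big)\le L_3+\ell L_1^{1/2}+\ell L_2^{1/3}+\ell^2.$$

Hence $\Delta_\epsilon(x_0)<C$ for a suitable absolute constant $C$. ■

Since $\Delta_\epsilon(tx)\le t^2\Delta_\epsilon(x)$ for $0\le t\le1$, with the reverse inequality for $t\ge1$, Theorems (12) and (22) may be summarized as follows.

**(23) Corollary** Let $A$ be nonsingular and $S_\epsilon=\{x:\Delta_\epsilon(x)\le\alpha_n/\gamma^2\}$. For every admissible modification with tolerance $\epsilon$, the guaranteed region of (4) contains $c'S_\epsilon$ and is contained in $C'S_\epsilon$, where $c'$ and $C'$ are positive absolute constants. ■

## 4. Practical Implications

Corollary (23) confirms, in the worst-case sense, Gay's expectation that the choices (2) behave alike: their guaranteed regions agree up to constant factors. The tolerance matters much more. Evaluating (7) along a singular vector gives the formula in Section 1.

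For $\epsilon\le\alpha_n$, the set $S_\epsilon$ is comparable to Newton's ball. A tolerance chosen merely to prevent division by tiny singular values thus gains at most a constant factor. For $\epsilon\ge\alpha_1$, we have $\Delta_\epsilon(x)\le\frac52x^T|A|^{-1}x$ on the ellipsoid

$$\mathcal E=\{x:\ x^T|A|^{-1}x\le\alpha_n/\gamma^2\},$$

so $S_\epsilon$ is comparable to $\mathcal E$. The longest semiaxis of $\mathcal E$ exceeds the radius of Newton's ball by the square root of the condition number of $A$.

For intermediate tolerances the middle term of (7) can dominate. Let $\gamma=1$ and $A=\operatorname{diag}(\epsilon^2,\epsilon,1)$, with $\epsilon\ge1$. Then $\Delta_\epsilon\le3$ at both $(\epsilon^{2/3},0,0)$ and $(0,\epsilon^{1/2},0)$, while $\Delta_\epsilon\ge\epsilon^{1/6}/2$ at their sum. For large $\epsilon$, the guaranteed region is therefore not convex.

A large fixed tolerance makes the rate (13) slow. Theorem (12b) avoids this cost without requiring knowledge of $A$ or $\gamma$. Start with $\epsilon_0=2\|J(x_0)\|$, which lies between $\alpha_1$ and $3\alpha_1$ under that theorem's hypothesis on $x_0$, and halve the tolerance every five steps. With (2a) or (2c), the iteration coincides with Newton's method after $5\log_2(\alpha_1/\alpha_n)+O(1)$ steps and then converges quadratically.

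These conclusions have limits. We have not optimized the constants, and the value of $c$ in the proof is too small for numerical use. Theorem (22) concerns continuous paths, so for the iteration (5) we have proved only sufficiency. Failure in that theorem means failure to approach the specified zero, and the deflected path may find another one. Finally, the class $\mathcal F(A,\gamma)$ depends on how the equations and unknowns are scaled, and for a particular $f$ either Newton's method or (4) may converge from a much larger set than the class guarantees.
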